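# Coloring Is Slow with Short Broadcasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that $(\Delta+1)$-coloring takes $\Omega\big(\sqrt{\log\log n/\log\log\log n}\big)$ rounds in the broadcast congested clique when messages have at most $\log^{1-\epsilon} n$ bits, for any constant $\epsilon>0$. With $o(\log n)$-bit messages it takes $\omega(1)$ rounds. The bounds hold on forests, for $O(\Delta)$ colors, with shared randomness, and when nodes know the identifiers of their neighbors. On forests, one round of $O(\log n)$-bit messages suffices, so the threshold is at the right place.

The bounds come from a general simulation for problems whose solutions restrict to connected components. Suppose that an algorithm for graphs of bounded degree has each node send at most $c\log n$ bits in total, where $c>0$ is small enough in terms of the degree. Then graphs on $n^{\Omega(1)}$ nodes can be handled with the same number of rounds and the same message size by nodes that hear *only their neighbors*. This also gives tight trade-offs between rounds and message size for 3-coloring graphs of degree two (for messages of at least $\log\log n$ bits) and for coloring forests with a constant number of colors.

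## 1 Introduction

**Coloring with broadcasts.** A $(\Delta+1)$-coloring of a graph of maximum degree at most $\Delta$ gives each node a color in $\{1,\dots,\Delta+1\}$ that differs from the colors of its neighbors. Flin, Ghaffari, Halldórsson, Kuhn and Nolin [FGH+23] showed that one can be found in $O(\log^3\log n)$ rounds, even if each node must send the same $O(\log n)$-bit message to all its neighbors.

**Distributed models.** We compare two models in which every node sends one $b$-bit message per round. In $\mathsf{BCONGEST}(b)$, the message reaches the neighbors of the sender. In the *broadcast congested clique* $\mathsf{BCC}(b)$, it is written on a blackboard that all nodes read. In both models, we let nodes share random bits and know the identifiers of their neighbors from the start. A lower bound for small $b$ therefore cannot come from the time needed to tell a neighbor one's identifier.

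**Lower bounds for coloring.** As noted in [FGH+23], their algorithm also improved the best bound in $\mathsf{BCC}$ almost exponentially, although it never reads the message of a non-neighbor. In $\mathsf{BCONGEST}$, its running time is now known to be optimal up to a polynomial. Indeed, Balliu et al. [BBD+26] proved a lower bound of $\Omega(\sqrt{\log\log n/\log\log\log n})$ rounds in $\mathsf{LOCAL}$, where neighbors exchange messages of any size. Their proof rests on the fact that distant nodes cannot influence each other, which fails after one round on a blackboard. This leads to our question:

> *How many bits must each node broadcast before the blackboard helps to color faster?*

We know of no earlier superconstant lower bound for $(\Delta+1)$-coloring in this model, even for $b=1$.

### 1.1 Our Results

We show that nearly $\log n$ bits are needed. Throughout, $\lambda=(\log n)/b$.

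**Theorem 1.** *Fix a constant $c\ge2$, and let $\lambda$ exceed a sufficiently large constant. There is a $\Delta\le\lambda^{1/5}$ for which every $\mathsf{BCC}(b)$ algorithm that $c\Delta$-colors $n$-node forests of maximum degree at most $\Delta$, with success probability at least $\exp(-n^{1/4})$, takes*
$$\Omega\left(\min\left\{\frac{\log\lambda}{\log\log\lambda},\ \sqrt{\frac{\log\log n}{\log\log\log n}}\right\}\right)$$
*rounds.*

The second term is attained for message sizes up to some $b=(\log n)^{1-o(1)}$. Thus, if the messages of [FGH+23] are shortened even this slightly, their round complexity can be improved at most polynomially, with or without the blackboard.

The theorem does not cover $b=\Theta(\log n)$, and no lower bound on forests can. A forest is determined by the degree of each node and the sum of its neighbors' identifiers [BMN+11], so it can be colored in one such round.

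**Other problems?** The proof uses nothing specific to coloring. A *problem* specifies the valid outputs for each graph. We require that validity survives order-preserving renaming of the nodes and restriction to a union of connected components.

A graph has *overlap* at most $r$ if any two closed neighborhoods that differ as sets share at most $r$ nodes. Forests have overlap at most $2$, and all graphs have overlap at most $\Delta$.

**Theorem 2.** *There is a constant $C$ such that the following holds for $2\le r\le\Delta<k$ and $\delta\in(0,1)$. Let $\mathcal F$ be a family of graphs on the node set $\{1,\dots,k\}$, of maximum degree at most $\Delta$ and overlap at most $r$. Consider a problem with at most $k$ output bits per node. Suppose that a $T$-round $\mathsf{BCC}(b)$ algorithm solves it with probability at least $\exp(-n^{1/4})$ on every $n$-node disjoint union of isolated nodes and copies of members of $\mathcal F$. If*
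$$C\,2^r\Delta^3\,\big(bT+\log(k/\delta)\big)\le\log n, \tag{1}$$
*then a $T$-round $\mathsf{BCONGEST}(b)$ algorithm solves it on each $F\in\mathcal F$ with probability at least $1-\delta$.*

For constant $\Delta$, condition (1) allows $k=n^{\Omega(1)}$, $\delta=n^{-\Omega(1)}$, and $bT$ up to a small constant times $\log n$. This range of $bT$ is optimal up to a constant factor, since $O(\Delta\log n)$ bits per node put the whole graph on the blackboard. We obtain two tight trade-offs.

**Theorem 3.** *Let $b\le\log n$, and require success probability $2/3$.*

1. *If $b\ge\log\log n$, then 3-coloring graphs of maximum degree two takes $\Theta(\min\{\log^*n,\lambda\})$ rounds of $\mathsf{BCC}(b)$.*
2. *For every constant $q\ge2$, $q$-coloring forests takes $\Theta(\lambda)$ rounds of $\mathsf{BCC}(b)$. The lower bound holds for a maximum degree that depends only on $q$.*

### 1.2 Technical Contributions

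#### 1.2.1 Previous Techniques & Challenges

Many lower bounds in $\mathsf{BCC}$ show that a lot of information must cross a cut [DKO14, PP19]. This does not work for $(\Delta+1)$-coloring, which two parties can solve with $O(n)$ bits in expectation [FM24]. We need an argument that is sensitive to the number of rounds.

We run the algorithm on many small graphs with shuffled identifiers, and follow one of these *copies*. A node knows where on the blackboard to find its neighbors' messages. The hope is that the rest of its copy is lost among the other copies. However, the blackboard has room to describe a large number of copies in full.

> *Challenge 1: Why does the blackboard say no more about a copy than the nodes of that copy wrote?*

Even if it says no more, the nodes may hash the blackboard and use the result as shared randomness. A simulation cannot sample this string in advance, because it must agree with the messages that the copy really sends.

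> *Challenge 2: How can nodes that hear only their neighbors act as if they had read the same blackboard?*

Finally, a copy writes $kbT$ bits, which may be far more than $\log n$. Conditioning on all of them would amplify errors by $2^{kbT}$.

> *Challenge 3: How can we pay only for the bits written near a node?*

#### 1.2.2 Our Simulation

**Counting entropy exactly.** We bound the entropy of the blackboard from above by the entropies of the individual messages. We bound it from below by what it reveals about the copies, using the entropy method for permanents [Rad97, CK09]. The two bounds nearly meet, which leaves no room for other information. The lower bound has an error term that counts nodes whose position can be guessed. We bound that term by half of itself.

**Sampling locally.** The future behavior of a node is a short table that depends on the blackboard. We show that any random family of short tables can be generated approximately in layers: first a global variable, then a variable per node, then one per pair, and so on. This is a finite form of the Aldous–Hoover representation [Ald81, Hoo79]. We prove it by conditioning on a random number of samples, an idea from correlation rounding [Mon08, RT12] and hypergraph regularization [Ish06]. To force a node's message, we then only change that node's variable and the variables that depend on it.

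**One role at a time.** We remove the blackboard in $kT$ steps, each of which forces one message. The samples are drawn from the current conditional law of a copy. Every change of measure then involves only one neighborhood.

### 1.3 Related Work

**Distributed coloring.** The lower bounds that we transfer are those of Linial [Lin92] and Balliu et al. [BBD+26]. If nodes may send different $O(\log n)$-bit messages to all other nodes, $(\Delta+1)$-coloring takes $O(1)$ rounds [CFG+19]. Ghaffari, Kuhn and Uitto [GKU19] transfer $\mathsf{LOCAL}$ lower bounds to massively parallel computation. Their transfer assumes a conjecture on connectivity and applies to component-stable algorithms. Theorem 2 needs neither assumption.

**Broadcast congested clique.** Palette sparsification gives a one-round $(\Delta+1)$-coloring with $O(\log^3n)$-bit messages [ACK19]. For maximal independent set, Assadi, Kol and Zhang [AKZ22] prove an $\Omega(\log\log n)$-round lower bound with polylogarithmic messages, which by [ACK19] has no analogue for coloring.

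The closest work in our range of $b$ is by Pai and Pemmaraju [PP19]. With known identifiers and $b=1$, they prove $\Omega(\log n)$-round lower bounds for deterministic connectivity and for randomized labeling of connected components. Theorem 3 gives the same bound for a problem whose output has constant size and is locally checkable.

### 1.4 Organization of the Paper

Section 2 fixes notation. Section 3 describes the simulation and proves Theorem 2 from two lemmas, which are proved in Sections 4 and 5. Section 6 derives Theorems 1 and 3.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, and $N_F[w]$ for the closed neighborhood of $w$ in $F$. For a tuple $x=(x_1,\dots,x_k)$ and $S\subseteq[k]$, let $x_S$ be its entries in $S$ and $x_{-S}$ the others. The identifiers of an $n$-node graph are $1,\dots,n$. Local computation is unrestricted. The output of a node may depend on its neighbors' identifiers, the shared random bits, and everything it has heard.

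**Cells.** The *cells* of $F\in\mathcal F$ are its closed neighborhoods and their subsets of size at most $r$. There are at most $k2^{\Delta+1}$ cells. Two distinct cells intersect in a cell of size at most $r$.

**Information inequalities.** Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats, and $\log$ has base two. Let $P,Q$ be distributions with density $\rho=dP/dQ$, and let $\psi\ge0$. Jensen's inequality gives
$$\mathbb E_P\ln(\psi/\rho)\le\ln\mathbb E_Q\,\psi. \tag{2}$$
If $\mathbb E_Q\,\psi\le1$ and $0\le g\le1$, then
$$\mathbb E_P\,g\le\mathbb E_Q[\psi g]+\sqrt{\tfrac12\,\mathbb E_P\ln(\rho/\psi)}. \tag{3}$$
This is Pinsker's inequality, after the missing mass of $\psi Q$ is placed on a new point. We also use that, for $u,\Lambda>0$,
$$\ln\min\{u,\Lambda\}\ge\ln u-u/\Lambda. \tag{4}$$

## 3 Simulation and Analysis

Let $\mathcal A$ be the algorithm in Theorem 2, with $T\ge1$. (An algorithm with no rounds never reads the blackboard.) By the minimax theorem, it suffices to fix a distribution $\mathcal D$ on $\mathcal F$ and find a deterministic $\mathsf{BCONGEST}(b)$ algorithm that errs with probability at most $\delta$ on $F\sim\mathcal D$.

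> **Algorithm 1. Outline of the simulation.**
>
> **Parameters:**
> $$B=bT,\quad M=\lfloor n/k\rfloor,\quad \varepsilon=\frac{\delta^2}{400k^3T^2},\quad \Lambda=\frac{2^B}{\varepsilon},\quad \Gamma=\frac{k2^{\Delta+1}\Lambda^{\Delta^2+1}}{\varepsilon}.$$
>
> 1. **Setting up.** Run $\mathcal A$ on $M$ graphs drawn from $\mathcal D$, with shuffled identifiers. Divide the blackboard into $kT$ turns.
> 2. **Removing turns.** Starting from the last turn, replace each turn by shared randomness and one broadcast to neighbors.
> 3. **Fixing identifiers.** Fix the randomness and the identifiers of one copy.

Put $B'=B+\log(k/\delta)$. Then $1/\varepsilon$ and $\Lambda$ are $2^{O(B')}$, and $\Gamma=2^{O(\Delta^2B')}$. If $C$ is large enough, (1) implies
$$2kM^{-1/4}+n^{1/4}/M\le k\varepsilon\qquad\text{and}\qquad 7\Lambda^{\Delta+1}\le\varepsilon\sqrt M. \tag{5}$$

### 3.1 Step 1: Setting up

Split $[kM]$ into consecutive *pools* $U_1,\dots,U_k$ of size $M$. The nodes of $U_w$ have *role* $w$. A *copy* is a pair $\xi=(F,x)$ with $F\in\mathcal F$ and $x\in U_1\times\dots\times U_k$. It joins $x_u$ to $x_w$ for each edge $uw$ of $F$.

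An *instance* consists of $M$ copies that partition the pools. Let $G_0$ be the random instance given by independent graphs $F_v\sim\mathcal D$ for $v\in U_1$ and independent uniform bijections $\sigma_w:U_1\to U_w$ for $w\ge2$. Its copies are $(F_v,(v,\sigma_2(v),\dots,\sigma_k(v)))$. The other $n-kM$ nodes are isolated.

Fix the random bits of $\mathcal A$ so that it succeeds on $G_0$ with probability at least $\exp(-n^{1/4})$. Let $G$ be $G_0$ conditioned on success, so that $D(G\|G_0)\le n^{1/4}$. Let $\xi=(F,x)$ be a uniformly random copy of $G$. Note that each $x_w$, taken alone, is uniform in $U_w$ and independent of $G$.

A *turn* is a pair (round, role). We number the turns $1,\dots,kT$ in lexicographic order. Let $\omega_\tau$ be the vector of the $M$ messages written in turn $\tau$, and let $\Pi_\tau=(\omega_1,\dots,\omega_\tau)$. We omit the messages of nodes outside the pools, as they are determined by earlier rounds.

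Given a node, a set of neighbors and the earlier rounds of the blackboard, $\mathcal A$ *prescribes* a message. We extend this function arbitrarily to combinations that never occur, and do the same for outputs.

**Definition 3.1 (Spread copies).** A copy $(F,x)$ is *spread* for a distribution $\mu$ on copies if $\mu(x_S\mid F,x_{-S})\le\Gamma M^{-|S|}$ for every cell $S$ of $F$.

The first lemma says that a random copy accounts for only its fair share of the information on the blackboard.

**Lemma 3.2.** *For every $\tau\in\{0,\dots,kT\}$:*

1. *if $\tau\ge1$, then $I(\xi;\omega_\tau\mid\Pi_{\tau-1})\le H(\omega_\tau\mid\Pi_{\tau-1})/M+4k\varepsilon$;*
2. *with probability at least $1-7k\varepsilon$, the copy $\xi$ is spread for its conditional law given $\Pi_\tau$.*

*Moreover, the law of $\xi$ has relative entropy at most $4k\varepsilon$ from the law in which $F\sim\mathcal D$ and $x$ is uniform and independent of $F$.*

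### 3.2 Step 2: Removing Turns

A *group* is a set of at most $\Delta+1$ nodes from distinct pools. Its *parents* are its proper subsets of size at most $r$.

Given random variables $W(X)$ indexed by groups, we *sample them locally* as follows. In order of increasing $|X|$, draw each $W(X)$ with fresh coins, from its conditional law given the values drawn for its parents. Here and below, if a condition has probability zero, we use the unconditional law.

**Lemma 3.3 (Local sampling).** *Let $\xi=(F,x)$ be a random copy with any law $\mu$. Let each group carry an $L$-bit label. The labels may be arbitrarily correlated, but are independent of $\xi$. For every $\gamma\in(0,1)$, one can choose functions $W(X)$ of the labels, at random and independently of the labels and of $\xi$, such that:*

1. *$W(X)$ determines the label of $X$;*
2. *$W(\emptyset)$ has at most $(k^\Delta L\Gamma/\gamma)^{O(2^r\Delta)}$ bits;*
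3. *$\mathbb E\big[\mathbf 1[\xi\text{ is spread for }\mu]\cdot d(\xi)\big]\le\gamma$.*

*Here $d(\xi)$ is the total variation distance, for fixed $\xi$ and fixed functions, between the true joint law of $(W(x_S))_{S\text{ a cell of }F}$ and its law under local sampling.*

A *strategy* is a deterministic $T$-round $\mathsf{BCONGEST}(b)$ program for one node with a given set of neighbors. It can be written with $2^{\Delta B}(B+k)$ bits. A *rule* assigns a strategy to each group $X$ and each $v\in X$, to be used when $v$ has closed neighborhood $X$. A rule can be run on any copy.

We construct rules $Y_{kT},\dots,Y_0$ with two properties.

- $Y_\tau$ depends only on $\Pi_\tau$ and on coins that are independent of $(G,\xi)$.
- If turn $\tau$ lies in round $t$, then in rounds $1,\dots,t$ the strategies of $Y_\tau$ send the messages prescribed by $\mathcal A$ given $\Pi_\tau$, whatever they hear.

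Let $s_\tau$ be the probability that $Y_\tau$ gives a valid output on $\xi$. In $Y_{kT}$, all messages and outputs are those prescribed by $\mathcal A$ given the whole blackboard. Hence $s_{kT}=1$.

**Lemma 3.4.** *Given $Y_\tau$, there is a rule $Y_{\tau-1}$ with $s_{\tau-1}\ge s_\tau-10\sqrt{k\varepsilon}$.*

*Proof.* Let turn $\tau$ have round $t$ and role $w$, and write $\omega=\omega_\tau$. Condition on $\Pi_{\tau-1}$ and on the coins of $Y_\tau$. Let $\mu$ be the conditional law of $\xi$.

Label each group with its strategies in $Y_\tau$. For $v\in U_w$, add $\omega(v)$ to the label of $\{v\}$. The labels are functions of $\omega$ and have $L=2^{O(\Delta B')}$ bits. Apply Lemma 3.3 with $\gamma=\varepsilon/\Lambda$ to these labels and an independent copy with law $\mu$. By (1), the variable $Z=W(\emptyset)$ has $2^{O(2^r\Delta^3B')}\le\varepsilon M$ bits. Let $\mathcal C$ consist of $\Pi_{\tau-1}$, the coins of $Y_\tau$, and the choice of the functions $W$.

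*The new rule.* Given $\mathcal C$, sample the variables $W(X)$ locally, with one change. Each group that meets $U_w$ receives one version for every message $m\in\{0,1\}^b$.

- For $v\in U_w$, version $m$ of $W(\{v\})$ is drawn given $Z$ and given $\omega(v)=m$.
- For a larger group, version $m$ is drawn using version $m$ of those parents that meet $U_w$.

In $Y_{\tau-1}$, a node with closed neighborhood $X$ sends the prescribed messages through round $t$. It then follows its strategy in the sampled $W(X)$. If $X$ contains a node of role $w$, it uses the version given by that node's message in round $t$, which it has sent or heard.

Every sampled strategy sends the prescribed messages through round $t$, and these depend only on rounds before $t$. So $Y_{\tau-1}$ has both required properties. Let $f$ be the round-$t$ message prescribed for $x_w$ in $\xi$. On $\xi$, the rule $Y_{\tau-1}$ behaves exactly as the sampled strategies of version $f$.

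*Separating $\xi$ from $\omega$.* Let $P$ be the true law of $(\mathcal C,\xi,\omega)$. Let $Q$ be the law with the same conditional marginals in which $\xi$ and $\omega$ are independent given $\mathcal C$. Define
$$p_v(m)=\Pr[\omega(v)=m\mid\mathcal C,Z],\qquad \psi=\frac{\mathbf 1[\omega(x_w)=f]}{p_{x_w}(\omega(x_w))},\qquad \psi'=\min\{\psi,\Lambda\}.$$
Then $\mathbb E_Q\,\psi'\le\mathbb E_Q\,\psi\le1$.

Under $P$, the indicator equals one, and $x_w$ is uniform and independent of $(\mathcal C,\omega)$. In particular $\mathbb E_P\,\psi\le2^b$. By (4) and subadditivity of entropy,
$$\mathbb E_P\ln\psi'\ \ge\ \frac1M\sum_{v\in U_w}H(\omega(v)\mid\mathcal C,Z)-\varepsilon\ \ge\ \frac{H(\omega\mid\Pi_{\tau-1})}{M}-2\varepsilon.$$
We also have $D(P\|Q)=I(\xi;\omega\mid\Pi_{\tau-1})$. Lemma 3.2 thus gives $D(P\|Q)-\mathbb E_P\ln\psi'\le6k\varepsilon$.

Let $g$ indicate that $\xi$ is spread for $\mu$ and that the strategies contained in the variables $W(x_S)$ give a valid output on $\xi$. By Lemma 3.2 and (3),
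$$s_\tau\le7k\varepsilon+\mathbb E_P\,g\le7k\varepsilon+\sqrt{3k\varepsilon}+\mathbb E_Q[\psi'g].$$

*Passing to local sampling.* Given $\mathcal C$ and $\xi$, the product $\psi'g$ is a function of the variables $W(x_S)$ for cells $S$. It lies in $[0,\Lambda]$ and vanishes unless $\xi$ is spread. By Lemma 3.3, sampling these variables locally changes its expectation by at most $\Lambda\gamma=\varepsilon$.

Now replace $\psi'$ by the larger $\psi$. Local sampling draws $W(\{x_w\})$ given $Z$ alone. If $p_{x_w}(f)>0$, multiplying by $\psi$ amounts to conditioning this draw on $\omega(x_w)=f$. Otherwise the contribution is zero. The conditioned process is the one that produces version $f$, so the expectation is at most $s_{\tau-1}$. Hence
$$s_\tau\le s_{\tau-1}+7k\varepsilon+\sqrt{3k\varepsilon}+\varepsilon\le s_{\tau-1}+10\sqrt{k\varepsilon}.\qquad\blacksquare$$

### 3.3 Proof of Theorem 2

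Since $\sqrt{k\varepsilon}=\delta/(20kT)$, applying Lemma 3.4 to all $kT$ turns gives $s_0\ge1-\delta/2$. The rule $Y_0$ depends only on coins. By the last part of Lemma 3.2 and Pinsker's inequality, it succeeds with probability at least $1-\delta$ when $F\sim\mathcal D$ and $x$ is uniform and independent of $F$.

Fix the coins and $x$ so that this bound holds over $F$ alone. Node $w$ of $F$ knows $N_F[w]$. It runs the strategy that $Y_0$ gives to $x_w$ in the group $x_{N_F[w]}$. This is the required $T$-round $\mathsf{BCONGEST}(b)$ algorithm. $\blacksquare$

## 4 What the Blackboard Reveals

We now prove Lemma 3.2. Fix $\tau$ and write $\Pi=\Pi_\tau$. In this section, $P$ is the true law of $(\Pi,\xi)$. Under $Q$, the blackboard $\Pi$ has its true law, $F\sim\mathcal D$, $x$ is uniform, and the three are independent.

The density $\rho=dP/dQ$ factors as $\rho_1\cdots\rho_k$, where
$$\rho_1=\frac{P(F\mid\Pi,x_1)}{\mathcal D(F)},\qquad \rho_w=M\cdot P(x_w\mid\Pi,F,x_1,\dots,x_{w-1})\quad(w\ge2).$$
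We set $\rho_w=1$ where the condition has probability zero. Call a role $w\ge2$ *heavy* if $\rho_w>\sqrt M$, and let $h$ be the number of heavy roles.

**Bounding the entropy from below.** The copies are dependent because they use distinct nodes. The next lemma shows that this matters only for heavy roles. Its proof adapts the random-order argument of [Rad97, CK09].

**Lemma 4.1.** $\mathbb E_P\ln\rho\le H(\Pi)/M+\mathbb E_P\,h+k\varepsilon$.

*Proof.* Since $\Pi$ is a function of $G$,
$$\mathbb E_\Pi\,D\big((G\mid\Pi)\,\|\,G_0\big)=H(\Pi)+D(G\|G_0)\le H(\Pi)+n^{1/4}. \tag{6}$$
Expand the left side by the chain rule, in the order $(F_v)_{v\in U_1},\sigma_2,\dots,\sigma_k$. The graphs $F_v$ are independent in $G_0$, so the first term is at least
$$\sum_{v}\mathbb E_\Pi\,D\big((F_v\mid\Pi)\,\|\,\mathcal D\big)=M\,\mathbb E_P\ln\rho_1.$$
The term of $\sigma_w$ is $\ln M!-H(\sigma_w\mid\mathcal E)$, where $\mathcal E$ consists of $\Pi$, the graphs, and the earlier bijections.

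For $v\in U_1$, let $\pi_v$ be the distribution $P(x_w=\cdot\mid\Pi,F,x_1,\dots,x_{w-1})$, evaluated at the copy of $v$. It is determined by $\mathcal E$. Call $y\in U_w$ *light* for $v$ if $\pi_v(y)\le M^{-1/2}$.

Draw independent uniform times $\theta_v\in[0,1]$, and reveal the values $\sigma_w(v)$ in decreasing order of time. Put $\eta=M^{-1/4}$. When $v$ is reached, give each $y\in U_w$ the weight
$$q_v(y)=\begin{cases}\pi_v(y)\cdot\mathbf 1[y\text{ is not yet used}]\,/\max\{\theta_v,\eta\}&\text{if $y$ is light,}\\ \pi_v(y)&\text{otherwise.}\end{cases}$$
Given $G$ and $\theta_v$, each $y\ne\sigma_w(v)$ is unused with probability $\theta_v$. If $\sigma_w(v)$ is light, its weight is at most $M^{-1/2}/\eta=\eta$. The expected total weight is therefore at most $1+\eta$.

Conditional entropy is at most the cross-entropy against the normalized weights. With Jensen's inequality, this gives
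$$H(\sigma_w\mid\mathcal E)\le\sum_v\Big(\eta-\mathbb E\ln q_v(\sigma_w(v))\Big).$$
The time $\theta_v$ is independent of $G$, and $\int_0^1\ln\max\{\theta,\eta\}\,d\theta=\eta-1$. Writing $\beta_w=P(w\text{ is heavy})$, we get
$$H(\sigma_w\mid\mathcal E)\le M\big(\eta+\ln M-\mathbb E_P\ln\rho_w+(1-\beta_w)(\eta-1)\big).$$
As $\ln M!\ge M(\ln M-1)$, the term of $\sigma_w$ is at least $M(\mathbb E_P\ln\rho_w-\beta_w-2\eta)$. Summing over $w$ and using (6) and (5) proves the lemma. $\blacksquare$

**Bounding the entropy from above.** For a node $v$, let $p_v(\Pi)$ be the product, over its messages in $\Pi$, of the probability of that message given all earlier turns. Say that $w$ is *consistent* if the messages of $x_w$ in $\Pi$ are those prescribed for its neighborhood in $\xi$. Define
$$\varphi_w=\mathbf 1[w\text{ is consistent}]\cdot\min\{1/p_{x_w}(\Pi),\ \Lambda\},\qquad \varphi=\prod_{w\in[k]}\varphi_w.$$
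The factor $\varphi_w$ depends on $x$ only through $x_{N_F[w]}$.

**Lemma 4.2.** *We have $\mathbb E_P\ln\varphi\ge H(\Pi)/M-k\varepsilon$. Moreover, $\mathbb E_\Pi\prod_{w\in J}\varphi_w\le1$ for every fixed copy and every $J\subseteq[k]$.*

*Proof.* Under $P$, all roles are consistent. Each message takes at most $2^b$ values, so $\mathbb E[1/p_v(\Pi)]\le2^B$. Subadditivity of entropy within each turn gives $\sum_v\mathbb E\ln(1/p_v(\Pi))\ge H(\Pi)$. Each $x_w$ is uniform and independent of $\Pi$, so the first claim follows from (4).

For the second claim, drop the truncation at $\Lambda$ and expose $\Pi$ turn by turn. In a turn of role $w\in J$, the prescribed message $f$ of $x_w$ is determined by earlier turns. The product gains the factor $1/\Pr[x_w\text{ writes }f\mid\text{earlier turns}]$ if $x_w$ writes $f$, and the factor zero otherwise. This factor has conditional mean at most one. $\blacksquare$

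**Proof of Lemma 3.2.** Lemmas 4.1 and 4.2 give
$$\mathbb E_P\ln(\rho/\varphi)\le\mathbb E_P\,h+2k\varepsilon. \tag{7}$$

*Few roles are heavy.* Fix $F$ and $J\subseteq\{2,\dots,k\}$. At most $(\Delta+1)|J|$ factors of $\varphi$ depend on $x_J$, and each is at most $\Lambda$. Fix $\Pi$ and $x_{-J}$, and draw the entries of $x_J$ uniformly, in increasing order of role. By Markov's inequality, each role in $J$ is heavy with conditional probability at most $M^{-1/2}$. Applying Lemma 4.2 to the remaining factors,
$$\mathbb E_Q\big[\varphi\cdot\mathbf 1[\text{all of $J$ is heavy}]\big]\le\big(\Lambda^{\Delta+1}/\sqrt M\big)^{|J|}.$$
We have $e^{2h}\le8^h=\sum_J7^{|J|}\,\mathbf 1[\text{all of $J$ is heavy}]$. By (5), $\mathbb E_Q[\varphi e^{2h}]\le(1+\varepsilon)^k$. Then (2) and (7) give
$$2\,\mathbb E_P\,h\le\mathbb E_P\ln(\rho/\varphi)+k\varepsilon\le\mathbb E_P\,h+3k\varepsilon.$$
So $\mathbb E_P\,h\le3k\varepsilon$, and consequently
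$$\mathbb E_P\ln\rho\le H(\Pi)/M+4k\varepsilon,\qquad \mathbb E_P\ln(\rho/\varphi)\le5k\varepsilon. \tag{8}$$
For $\tau=0$, the first inequality is the last claim of the lemma.

*Part 1.* Let $e_j=I(\xi;\omega_j\mid\Pi_{j-1})-H(\omega_j\mid\Pi_{j-1})/M$. Since $I(\xi;\Pi)\le\mathbb E_P\ln\rho$, the chain rule and (8) give $\sum_{j\le\tau}e_j\le4k\varepsilon$. It remains to check that every $e_j$ is nonnegative. If turn $j$ has role $w$, then $\omega_j(x_w)$ is determined by $(\xi,\Pi_{j-1})$. Therefore
$$I(\xi;\omega_j\mid\Pi_{j-1})\ge I(\xi;\omega_j\mid\Pi_{j-1},x_w)\ge H(\omega_j(x_w)\mid\Pi_{j-1},x_w)\ge\frac{H(\omega_j\mid\Pi_{j-1})}{M}.$$

*Part 2.* Let $A$ be the event that $\xi$ is not spread for $P(\cdot\mid\Pi)$. Fix $\Pi$, $F$, a cell $S$ and $x_{-S}$. At most a $1/\Gamma$ fraction of the values of $x_S$ violate Definition 3.1. The cell lies in a closed neighborhood, so at most $\Delta^2+1$ factors of $\varphi$ depend on $x_S$. Arguing as above and summing over the cells,
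$$\mathbb E_Q[\varphi\mathbf 1_A]\le k2^{\Delta+1}\Lambda^{\Delta^2+1}/\Gamma=\varepsilon.$$
Apply (2) to $\varphi\cdot(1+2\cdot\mathbf 1_A)$, whose mean under $Q$ is at most $1+2\varepsilon$. With (8), this yields $P(A)\ln3\le5k\varepsilon+2\varepsilon$. Hence $P(A)\le7k\varepsilon$. $\blacksquare$

## 5 Sampling Labels Locally

We now prove Lemma 3.3. The variable $W(X)$ will record the labels that $X$ forms together with a random sample of nodes.

**The construction.** The *depth* of a group $X$ is $\max\{0,\ r+1-|X|\}$. Choose $a_1,\dots,a_{r+1}$ independently, with $a_i$ uniform in $[\alpha_i]$ for integers $\alpha_i$ defined below. Draw $r+1$ blocks of independent copies from $\mu$, with $a_i$ copies in block $i$. Let $A_i$ be the set of nodes that occur in the first $i$ blocks.

- If $X$ has depth $0$, then $W(X)$ is its label.
- If $X$ has depth $i\ge1$, then $W(X)$ lists the labels of all groups contained in some set
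$$X\cup A_1\cup\{y_2,\dots,y_i\}\qquad\text{with } y_j\in A_j\text{ for }2\le j\le i.$$

Part 1 is immediate. For part 2, put $\kappa=\gamma^2/((k+1)^{\Delta+1}\Gamma)$ and define
$$L_0=L,\qquad \alpha_{i+1}=\lceil L_i/\kappa\rceil,\qquad L_1=(k\alpha_1+r+1)^{\Delta+1}L,$$
$$L_{i+1}=k(\alpha_1+\dots+\alpha_{i+1})\,L_i\quad(i\ge1).$$
A variable of depth $i$ has at most $L_i$ bits. We have $L_1=(kL/\kappa)^{O(\Delta)}$, and $L_{i+1}\le2k(r+1)L_i^2/\kappa$ for $i\ge1$. Hence $L_{r+1}=(kL/\kappa)^{O(2^r\Delta)}$, as required.

**The error of one cell.** Fix $\xi$ and the blocks, so that only the labels are random. Order the cells of $F$ by increasing size. By the chain rule, the relative entropy of the true law from the locally sampled law is $\sum_{S\ne\emptyset}I_S$, where
$$I_S=H\big(W(x_S)\mid\text{its parents' variables}\big)-H\big(W(x_S)\mid(W(x_{S'}))_{S'\text{ before }S}\big).$$

Let $x_S$ have depth $i$. *Enlarge* the sample by adding the nodes $x_{-S}$ to $A_{i+1},\dots,A_{r+1}$. This does not change $W(x_S)$, and it only adds labels to the variables of its parents.

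**Claim 5.1.** *The enlarged variables of the parents of $x_S$ determine the original $W(x_{S'})$ for every cell $S'$ before $S$.*

*Proof.* We have $S'\ne S$ and $|S'|\le|S|$. So $S\cap S'$ is a proper subset of $S$ of size at most $r$, and $x_{S\cap S'}$ is a parent of $x_S$. We show that its enlarged variable lists every label in $W(x_{S'})$.

If $i=0$, the nodes $x_{S'\setminus S}$ now belong to $A_1$. The depth of $x_{S\cap S'}$ is positive and at least that of $x_{S'}$, which suffices.

If $i\ge1$, let $i'\ge i$ be the depth of $x_{S'}$, and let $j=|S'\setminus S|$. Then $x_{S\cap S'}$ has depth $i'+j$. Keep $y_2,\dots,y_{i'}$, and take the nodes of $x_{S'\setminus S}$ as $y_{i'+1},\dots,y_{i'+j}$. This is allowed because these indices exceed $i$. $\blacksquare$

Let $K(x_S,x_{-S})\ge0$ be the amount by which the enlargement lowers the entropy of $W(x_S)$ given its parents' variables. The claim shows that $I_S\le K(x_S,x_{-S})$.

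**Averaging.** Fix a nonempty set $S$ of at most $\Delta+1$ roles. Let $u$ be uniform in $\prod_{w\in S}U_w$, independent of everything else, and let $i$ be its depth. By Definition 3.1,
$$\mathbb E\big[\mathbf 1[\xi\text{ is spread and $S$ is a cell}]\cdot I_S\big]\le\Gamma\cdot\mathbb E\,K(u,x_{-S}).$$
Adding all of $x$ to the sample, instead of $x_{-S}$, can only lower the entropy further. Since $\xi\sim\mu$ is independent of $u$ and of the blocks, this has the same effect in distribution as increasing $a_{i+1}$ by one.

Let $e(a)$ be the expected entropy of $W(u)$ given its parents' variables when $a_{i+1}=a$. Then $0\le e(a)\le L_i$, and
$$\mathbb E\,K(u,x_{-S})\le\frac1{\alpha_{i+1}}\sum_{a=1}^{\alpha_{i+1}}\big(e(a)-e(a+1)\big)\le\frac{L_i}{\alpha_{i+1}}\le\kappa.$$
There are at most $(k+1)^{\Delta+1}$ sets $S$. The expected relative entropy, counted on spread copies only, is thus at most $(k+1)^{\Delta+1}\Gamma\kappa=\gamma^2$. The inequalities of Pinsker and Jensen give part 3. $\blacksquare$

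## 6 Lower Bounds for Coloring

We use three known results. The first two hold even for algorithms designed for one value of the number of nodes.

- **(A)** [BBD+26] For every constant $c$ and large enough $\Delta$, a deterministic $\mathsf{LOCAL}$ algorithm that $c\Delta$-colors $m$-node trees of maximum degree at most $\Delta$, with identifiers in $[m^3]$, takes $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta m\})$ rounds.
- **(B)** [Lin92] Deterministically 3-coloring a cycle with identifiers $1,\dots,k$ takes $\Omega(\log^*k)$ rounds of $\mathsf{LOCAL}$.
- **(C)** [LPS88] For every $q$ there is a $\Delta$ such that, for all large $k$, some graph on at most $k$ nodes has maximum degree at most $\Delta$, girth $\Omega(\log k)$, and chromatic number greater than $q$.

If $\delta<1/|\mathcal F|$ in Theorem 2, one choice of the shared random bits works for all of $\mathcal F$, as in the derandomization of [CKP19]. We then have a deterministic $\mathsf{LOCAL}$ algorithm with $T+1$ rounds, the first of which exchanges identifiers.

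**Proof of Theorem 1.** Put
$$m=\lfloor(\log n)^{1/7}\rfloor,\qquad k=m^3,\qquad \Delta=\Big\lfloor\min\Big\{\lambda^{1/5},\ 2^{\sqrt{\log\log n\cdot\log\log\log n}}\Big\}\Big\rfloor.$$
As $\lambda$ is large, so is $n$, and $\Delta\le m$. We may assume $T\le\Delta$, since otherwise the bound holds.

Let $\mathcal F$ consist of all forests on $[k]$ of maximum degree at most $\Delta$. Take $r=2$ and $\delta=1/(2|\mathcal F|)$. Since $|\mathcal F|\le(k+1)^k$, the left side of (1) is
$$O\big(\lambda^{4/5}b+(\log n)^{6/7}\log\log n\big),$$
which is at most $\log n=\lambda b$.

Theorem 2 gives a deterministic $(T+1)$-round $\mathsf{LOCAL}$ algorithm for $\mathcal F$. Each tree in (A) becomes a member of $\mathcal F$ when the unused identifiers are added as isolated nodes. Therefore
$$T+1=\Omega\big(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta m\}\big).$$
Our choice of $\Delta$ gives $\log_\Delta m=\Omega(\sqrt{\log\log n/\log\log\log n})$. It also makes $\log\Delta/\log\log\Delta$ of the order stated in the theorem. $\blacksquare$

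**Proof of Theorem 3.** An algorithm with no rounds is also a one-round algorithm with $b=1$, so it suffices to prove the lower bounds for $T\ge1$.

*Part 1.* Let $k=\lfloor\sqrt{\log n}\rfloor$, let $\mathcal F$ consist of the cycles on $[k]$, and let $\delta=1/(2|\mathcal F|)$. Either $bT=\Omega(\log n)$, or (1) holds and (B) gives $T=\Omega(\log^*n)$.

For the upper bound, each node can write down its neighbors in $O(\lambda)$ rounds. Alternatively, the nodes run Linial's $O(\log^*n)$-round algorithm [Lin92]. Its first step uses only the neighbors' identifiers and leaves $O(\log n)$ colors. All later messages have $O(\log\log n)$ bits.

*Part 2.* The upper bound is the reconstruction of forests from [BMN+11]. For the lower bound, take $\Delta$ from (C). Let $\mathcal F$ consist of the forests on $[k]$ of maximum degree at most $\Delta$, where $k=\lfloor n^{c'}\rfloor$ for a small constant $c'>0$. Put $\delta=k^{-2}$. If (1) fails, then $bT=\Omega(\log n)$ and we are done.

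Otherwise, we follow an argument of Linial [Lin92] and run the algorithm of Theorem 2 on the graph from (C). The colors of adjacent nodes $u,v$ depend only on the edges incident to nodes within distance $T$ of $\{u,v\}$. If the girth exceeds $2T+3$, these edges form a member of $\mathcal F$. Each edge is then monochromatic with probability at most $\delta$. There are fewer than $k^2$ edges, so a proper $q$-coloring exists, a contradiction. Hence $T=\Omega(\log k)=\Omega(\lambda)$. $\blacksquare$
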